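# Rate of Descent for a Bound Constrained Reformulation of Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the merit function $f_2$ proposed by Solodov for the nonlinear complementarity problem. It can have nonglobal local minimizers even for a linear program. Nevertheless, for locally Lipschitz monotone problems with a solution, it is minimized by an explicit two-stage descent method. If the problem is strictly feasible, a sufficiently small constant stepsize gives $f_2(x^k)=O(1/k^2)$. The infeasibility and complementarity gap of the last iterate are then $O(1/k)$, although the method has no memory and no iteration counter. For solvable, globally Lipschitz monotone problems, the same rates hold up to logarithmic factors with a variable stepsize. The corresponding iteration for the restricted implicit Lagrangian is the extragradient method. We show that it, and every stationary memoryless scheme that is locally a smooth perturbation of a step $x-A(x)F(x)$ with $\det A>0$, has worst-case error at least of order $1/\sqrt k$ on a planar family where the new method has error $O(1/k)$.

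**Key Words.** Monotone complementarity problems, bound constrained reformulations, descent methods, last-iterate convergence, lower bounds.

## 1. Introduction

Given $F:\Re^n\to\Re^n$, the complementarity problem NCP($F$) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

Its solution set is denoted by $S$. Throughout, $F$ is locally Lipschitz and monotone on $\Re^n_+$. The problem is strictly feasible if $F(w)>0$ for some $w\ge0$.

Solodov (Ref. 1) studied two ways of recasting (1) as the minimization over $\Re^n_+$ of a function $f_j(x):=\sum_i\psi_j(x_i,F_i(x))$. With $b_+:=\max\{b,0\}$, $b_-:=(-b)_+$, and $\alpha>0$, they are given by

$$\psi_1(a,b):=ab+(1/2\alpha)[(a-\alpha b)_+^2-a^2],\qquad \psi_2(a,b):=ab_+^2+b_-^2.$$

The first is the restricted implicit Lagrangian (Refs. 2–3). The second was introduced in Ref. 1 and examined further in Ref. 4. It controls the complementarity gap and the infeasibility, since for $x\ge0$,

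$$E(x):=\langle x,F(x)_+\rangle+\|F(x)_-\|\le(1+\|x\|_1^{1/2})\sqrt{f_2(x)}. \tag{2}$$

The main result of Ref. 1 is that a single regularity condition decides, for both functions, whether a stationary point solves (1). The condition is expressed through the sign pattern shared by the two vectors $(\partial\psi_j/\partial b)(x,F(x))$. Monotonicity does not imply it. For example,

$$F(x)=(x_2-1,\;2-x_1) \tag{3}$$

gives the optimality system of a linear program, and is strictly feasible with $S=\{(2,1)\}$. Near the origin,

$$f_2(x)=1+x_2^2+x_2[(2-x_1)^2-2]\ge1=f_2(0).$$

Thus the origin is a local minimizer that is not a solution.

We ask whether the two vectors, which have the same signs, are equally good as search directions. For $j=1$, we have $a-(\partial\psi_1/\partial b)(a,b)=(a-\alpha b)_+$, so a predictor-corrector step along this direction is the extragradient method (Ref. 5). For $j=2$, put

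$$z(a,b):=\tfrac12\frac{\partial\psi_2}{\partial b}(a,b)=ab_+-b_-.$$

To preserve nonnegativity, we evaluate the first argument of $z$ at the new point. The equation $t=a-hz(t,b)$ has the solution

$$T_h(a,b):=\frac{a+hb_-}{1+hb_+}.$$

Applying $T_h$ componentwise, and starting from any $x^0\ge0$, we obtain the method

$$y^k=T_{h_k}(x^k,F(x^k)),\qquad x^{k+1}=T_{h_k}(x^k,F(y^k)). \tag{4}$$

The two directions turn out to be far from equivalent. With suitable stepsizes, (4) never increases $f_2$, and it drives $f_2$ to zero whenever $S\ne\emptyset$. For strictly feasible problems, a small constant stepsize gives $f_2(x^k)=O(1/k^2)$ and $E(x^k)=O(1/k)$; see Section 3. In Section 4, we prove that the order $1/k$ is the best possible for stationary memoryless schemes with Lipschitz updates. If the update is smooth and satisfies a determinant condition, as for the extragradient method, the worst-case error is at least of order $1/\sqrt k$.

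Derivative-free descent methods for (1) have been studied in Refs. 6–9, among others. The results known to us give convergence for monotone problems under a boundedness assumption, and linear rates under strong monotonicity. We know of no rate for such a method without an assumption like strong monotonicity or an error bound.

For monotone Lipschitz problems, the last iterate of the extragradient method has error $O(1/\sqrt k)$ (Refs. 10–12). Golowich et al. (Ref. 10) proved that this is tight for stationary one-step schemes with linear updates. Theorem 4.1 extends that barrier to smooth nonlinear updates. The order $1/k$ is known for anchored and momentum methods whose coefficients depend on $k$ (Refs. 13–15); see Ref. 16 for stepsize schedules. The adaptive method of Ref. 17 needs no counter, but it uses resolvents, the stored starting point, and inner products over all coordinates. With constant stepsize, (4) updates $x_i$ by one fixed formula in $x_i$ and values of $F_i$. To our knowledge, it is the first method of this kind with last-iterate error $O(1/k)$. Its constants, however, involve $\ell_1$-norms and are worse than those of anchored methods.

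Two further sources should be credited. First, $f_2$ resembles Smith's Lyapunov function $\sum_{i,j}x_i(F_i-F_j)_+^2$ (Refs. 18–19). Indeed, $\dot x=-z(x,F(x))$ is his dynamics with all exchanges passing through an outside option of zero cost and fixed unit mass. For the related Brown–von Neumann–Nash flow in zero-sum games, the Lyapunov function satisfies $\dot\Gamma\le-c\Gamma^{3/2}$; Ref. 20 uses this to obtain $\Gamma=O(k^{-2/3})$ in discrete time. By example (3), no such inequality holds for $f_2$. Second, Lemma 2.3 adapts the proof in Ref. 11 that extragradient steps do not increase $\|F\|$.

Our notation is as follows. The Euclidean norm is $\|\cdot\|$, the vector of ones is $e$, and $v_I$ is the subvector of $v$ indexed by $I$. We write $g(x):=\sqrt{f_2(x)}$. Stepsizes are subject to the following condition.

**Definition 1.1.** Let $x\ge0$ and $\Lambda:=1+\|x\|_\infty$. A number $h>0$ is admissible at $x$ if the points $y:=T_h(x,F(x))$ and $\hat x:=T_h(x,F(y))$ satisfy:

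(a) $2h\Lambda g(x)\le1$;

(b) $2h\Lambda\|F(y)-F(x)\|\le\|y-x\|$;

(c) $2h\Lambda\|F(\hat x)-F(y)\|\le\|\hat x-y\|$.

## 2. Preliminary Results

This section concerns a single iteration. We use the notation of Definition 1.1, together with

$$p:=F(x),\qquad r:=F(y),\qquad g:=g(x).$$

**Lemma 2.1.** The following statements hold:

(i) if (a) and (b) hold, then $\|r-p\|\le g/2$ and $y,\hat x\in[0,\Lambda]^n$;

(ii) if $L$ is a Lipschitz constant of $F$ on $[0,\Lambda]^n$ and $2h\Lambda\max\{L,g\}\le1$, then $h$ is admissible.

**Proof.** We have $|y_i-x_i|\le h|z(x_i,p_i)|$ and $z(x_i,p_i)^2\le\Lambda\psi_2(x_i,p_i)$. Hence $\|y-x\|\le h\sqrt\Lambda\,g$, and (b) gives $\|r-p\|\le g/2$. Since $\|p_-\|\le g$, it follows that $\|r_-\|\le3g/2$. By (a), $hg\le1/2$. Thus $y_i\le x_i+1/2$ and $\hat x_i\le x_i+3/4$, which proves (i).

In (ii), condition (a) is immediate and places $y$ in the box. Hence (b) holds. Then $\hat x$ is in the box by (i), and (c) holds. □

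If $g=0$, then $\hat x=y=x$. For the rest of this section, let $g>0$ and let $h$ be admissible. Define

$$G_i:=\psi_2(x_i,p_i)+\psi_2(\hat x_i,r_i)-2p_iz(\hat x_i,r_i),$$

$$G:=\sum_iG_i,\qquad \tilde g^2:=\sum_i\psi_2(\hat x_i,r_i).$$

Direct substitution gives the following values. In Case D, we use $x_i=\hat x_i(1+hr_i)$.

$$\begin{array}{l|l|l}
\text{Case}&G_i&(y_i-\hat x_i)/h\\ \hline
\text{A: }p_i\le0,\ r_i\le0&(p_i-r_i)^2&r_i-p_i\\
\text{B: }p_i>0,\ r_i\le0&x_ip_i^2+2p_i|r_i|+r_i^2&-(y_ip_i+|r_i|)\\
\text{C: }p_i\le0,\ r_i>0&p_i^2+2\hat x_i|p_i|r_i+\hat x_ir_i^2&|p_i|+\hat x_ir_i\\
\text{D: }p_i>0,\ r_i>0&\hat x_i(p_i-r_i)^2+h\hat x_ir_ip_i^2&\hat x_i(r_i-p_i)/(1+hp_i)
\end{array}$$

In particular, every $G_i$ is nonnegative.

**Lemma 2.2.** The following inequalities hold:

(i) $\|y-\hat x\|\le h\sqrt{\Lambda G}$;

(ii) $\langle y-\hat x,p\rangle\le hg\sqrt{\Lambda G}$;

(iii) $|g-\tilde g|\le\sqrt G$.

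**Proof.** In each row of the table, the square of the last entry is at most $\Lambda G_i$. This follows from $x_i,\hat x_i\le\Lambda$ and, in Case B, $y_i\le x_i$. Thus (i) holds.

For (ii), by the Cauchy–Schwarz inequality it suffices to show that

$$(y_i-\hat x_i)p_i\le h\sqrt{\Lambda G_i\,\psi_2(x_i,p_i)}.$$

In Cases A and C, this follows from the estimate just proved and $\psi_2(x_i,p_i)=p_i^2$. In Case B, the left side is nonpositive. In Case D, it is at most $h\hat x_i|r_i-p_i|p_i\le h\sqrt{G_i\,x_ip_i^2}$, because $\hat x_i\le x_i$.

For (iii), observe that

$$p_iz(\hat x_i,r_i)\le\sqrt{\psi_2(x_i,p_i)\psi_2(\hat x_i,r_i)}.$$

There is equality in Case A, the left side is nonpositive in Cases B and C, and $\hat x_i\le x_i$ in Case D. Summation and the Cauchy–Schwarz inequality give $G\ge(g-\tilde g)^2$. □

**Lemma 2.3.** We have $f_2(\hat x)\le f_2(x)-\tfrac34G$.

**Proof.** Put $q:=F(\hat x)$. The derivative $2z(\hat x_i,\cdot)$ of $\psi_2(\hat x_i,\cdot)$ is Lipschitz with constant $2\Lambda$. Also, $bz(a,b)=\psi_2(a,b)$. Therefore,

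$$\begin{aligned}
\psi_2(\hat x_i,q_i)&\le\psi_2(\hat x_i,r_i)+2z(\hat x_i,r_i)(q_i-r_i)+\Lambda(q_i-r_i)^2\\
&=\psi_2(x_i,p_i)-G_i+2z(\hat x_i,r_i)(q_i-p_i)+\Lambda(q_i-r_i)^2.
\end{aligned}$$

Since $hz(\hat x_i,r_i)=x_i-\hat x_i$, summation yields

$$f_2(\hat x)\le f_2(x)-G-(2/h)\langle\hat x-x,F(\hat x)-F(x)\rangle+\Lambda\|q-r\|^2.$$

The inner product is nonnegative by monotonicity. By (c) and Lemma 2.2(i), the last term is at most $G/4$. □

The quantity $G$ can vanish away from $S$, so Lemma 2.3 alone does not give convergence. We will show that an iteration which gains little in $f_2$ must increase $\|x\|_1$. Set

$$\tau:=hg,\qquad\theta:=G/g^2,\qquad\delta:=(h^2G)^{1/3}=\tau^{2/3}\theta^{1/3},\qquad u_i:=h\hat x_i(r_i)_+.$$

By (a) and Lemma 2.3,

$$\tau\le\frac1{2\Lambda},\qquad\theta\le\frac43\Big(1-\frac{f_2(\hat x)}{f_2(x)}\Big),\qquad\delta\le1,\qquad h\sqrt G\le\delta. \tag{5}$$

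Young's inequality gives, for every $B>0$,

$$B\delta\le\tfrac23\tau+\tfrac13B^3\theta. \tag{6}$$

**Lemma 2.4.** Let $R\ge1$. Let $Y$ be an index set such that $\sum_{i\in Y}\hat x_i\le R$ and $\hat x_i\ge1$ for all $i\notin Y$. Then,

$$\sum_{i\in Y}u_i\le3R^{2/3}\delta, \tag{7}$$

$$\tau\le\|\hat x\|_1-\|x\|_1+2\sum_{i\notin Y}u_i+7R^{2/3}\delta. \tag{8}$$

**Proof.** Put $v_i:=h\sqrt{\hat x_i}\,(r_i)_+$, and consider the indices in $Y$ with $r_i>0$. If $p_i\le r_i/2$, Cases C and D give $\hat x_ir_i^2\le4G_i$. These indices contribute at most $4\delta^3$ to $\|v_Y\|^2$.

If $p_i>r_i/2$, Case D gives $h\hat x_ir_i^3\le4G_i$. By Hölder's inequality, with sums taken over these indices,

$$\sum\hat x_i(hr_i)^2\le\Big(\sum\hat x_i\Big)^{1/3}\Big(\sum\hat x_i(hr_i)^3\Big)^{2/3}\le R^{1/3}(4\delta^3)^{2/3}.$$

As $\delta\le1\le R$, we conclude that $\|v_Y\|\le3R^{1/6}\delta$. Now (7) follows from $\sum_{i\in Y}u_i\le\sqrt R\,\|v_Y\|$.

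For $i\notin Y$, we have $v_i\le u_i$. Since $h^2\tilde g^2=h^2\|r_-\|^2+\|v\|^2$, Lemma 2.2(iii) and (5) give

$$\tau\le h\tilde g+\delta\le h\|r_-\|_1+\|v_Y\|+\sum_{i\notin Y}u_i+\delta.$$

Finally, $h\|r_-\|_1=\|\hat x\|_1-\|x\|_1+\sum_iu_i$. Substituting this and using (7), we obtain (8). □

The last lemma serves to bound the iterates when $S$ is unbounded.

**Lemma 2.5.** Let $x^*\in S$ and $K:=\|x^*\|_\infty+3$. Define

$$V(x):=\tfrac12\|x-x^*\|^2,\qquad W(x):=\tfrac12\|x-x^*-e\|^2.$$

Then,

$$V(\hat x)-V(x)\le3K\sqrt{nK}\,\tau, \tag{9}$$

$$\tau\le3[W(x)-W(\hat x)]+64n^2K^5\theta. \tag{10}$$

**Proof.** Because $z(a,b)=b+(a-1)b_+$, we have

$$\begin{aligned}
V(\hat x)-V(x)&\le\langle\hat x-x^*,\hat x-x\rangle\\
&=-h\langle\hat x-x^*,r\rangle-h\sum_i(\hat x_i-x_i^*)(\hat x_i-1)(r_i)_+.
\end{aligned}$$

Monotonicity gives $\langle y-x^*,r\rangle\ge\langle y-x^*,F(x^*)\rangle\ge0$. By Lemmas 2.1 and 2.2 and (5), the first term is therefore at most

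$$h\langle y-\hat x,p\rangle+h\|y-\hat x\|\,\|r-p\|\le\tfrac32\sqrt\Lambda\,\tau h\sqrt G\le h\sqrt G.$$

For the second term, note that

$$-(\hat x_i-x_i^*)(\hat x_i-1)\le\hat x_i(K-2-\hat x_i).$$

With $Y:=\{i\mid\hat x_i\le K\}$, it follows that

$$V(\hat x)-V(x)\le h\sqrt G+(K-2)\sum_{i\in Y}u_i-2\sum_{i\notin Y}u_i. \tag{11}$$

Now $h\sqrt G=\tau\sqrt\theta\le2\tau$ and $\sum_{i\in Y}u_i\le\sqrt{nK}\,h\tilde g\le3\sqrt{nK}\,\tau$. This proves (9).

Next, apply Lemma 2.4 with this $Y$ and $R=nK$, and add (8) to (11). The sums over $i\notin Y$ cancel. Since $W(x)-V(x)+\|x\|_1$ is constant on $\Re^n_+$, we get

$$\tau+W(\hat x)-W(x)\le\delta+[3(K-2)+7](nK)^{2/3}\delta\le4K(nK)^{2/3}\delta.$$

Inequality (10) follows from (6). □

## 3. Rate of Descent

For a sequence generated by (4), define

$$t_k:=h_0+\dots+h_{k-1},\qquad R_k:=\max\{1,\|x^0\|_1,\dots,\|x^k\|_1\}.$$

Our main result is the following.

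**Theorem 3.1.** Let $F$ be monotone, and let each $h_k$ be admissible at $x^k$. Then, $f_2(x^k)$ is nonincreasing, and the following statements hold for all $k\ge1$:

(i) $\sqrt{f_2(x^k)}\le2200\,R_k^2/t_k$;

(ii) if $x^*\in S$, then $R_k^2\le C\log(2+t_kg(x^0))$, where $C$ depends only on $n$ and an upper bound for $\|x^0\|$ and $\|x^*\|$.

**Proof.** The descent property is Lemma 2.3. Write $g_j,\tau_j,\theta_j$ for the quantities of Section 2 at $x^j$. When $g_{j+1}>0$, (5) gives

$$\theta_j\le\tfrac83\log(g_j/g_{j+1}). \tag{12}$$

(i) We may assume that $g_k>0$. For $j<k$, use (8) with $Y=\{1,\dots,n\}$ and $R=R_k$, followed by (6). The result is

$$h_jg_j\le3(\|x^{j+1}\|_1-\|x^j\|_1)+343R_k^2\theta_j. \tag{13}$$

For $l=0,1,\dots$, let

$$N_l:=\{j<k\mid2^lg_k\le g_j<2^{l+1}g_k\}.$$

These sets partition $\{0,\dots,k-1\}$, and each consists of consecutive integers. Apply $\theta_j\le4/3$ to the last index of $N_l$, and (12) to the others. This gives

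$$\sum_{j\in N_l}\theta_j\le\tfrac43+\tfrac83\log2<3.19.$$

Summing (13) over $N_l$, we obtain

$$2^lg_k\sum_{j\in N_l}h_j\le3R_k+1095R_k^2\le1100R_k^2.$$

Division by $2^l$ and summation over $l$ prove (i).

(ii) Put $\sigma_j:=\tau_0+\dots+\tau_{j-1}$, with $\sigma_0=0$, and choose $C_1\ge\max\{3W(x^0),171n^2K^5\}$. If $g_j>0$, summing (10) and using (12) gives

$$\sigma_j\le C_1[1+\log(g_0/g_j)].$$

Hence $g_j\exp(\sigma_j/C_1)\le3g_0$, which is also true when $g_j=0$. Since $\tau_j\le1/2$ and $C_1\ge1$,

$$\exp(\sigma_{j+1}/C_1)-\exp(\sigma_j/C_1)\le2\tau_j\exp(\sigma_j/C_1)\le6h_jg_0.$$

Therefore $\sigma_k\le C_1\log(1+6t_kg_0)$. By (9), for all $j\le k$,

$$V(x^j)\le V(x^0)+3K\sqrt{nK}\,C_1\log(1+6t_kg_0).$$

The assertion follows from $\|x^j\|_1^2\le2n\|x^*\|^2+4nV(x^j)$. □

We now specify the stepsizes.

**Corollary 3.1.** Let $F$ be monotone and locally Lipschitz.

(i) Suppose that (1) is strictly feasible. Then, there is $R\ge1$ such that $\|x\|_1\le R$ whenever $x\ge0$ and $f_2(x)\le f_2(x^0)$. Let $L$ be a Lipschitz constant of $F$ on $[0,1+R]^n$. If $h_k\equiv h$, where $2h(1+R)\max\{L,g(x^0)\}\le1$, then

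$$f_2(x^k)\le\Big(\frac{2200R^2}{hk}\Big)^2,\qquad E(x^k)\le\frac{4400R^{5/2}}{hk}.$$

(ii) Suppose that $S\ne\emptyset$ and that $F$ is Lipschitz on $\Re^n_+$ with constant $L>0$. Put $M:=\max\{L,g(x^0)\}$ and $h_k:=1/[2M(1+\|x^k\|_\infty)]$. Then,

$$f_2(x^k)\le C'M^2\log^3(k+2)/k^2,$$

where $C'$ depends on the same data as $C$.

(iii) Suppose that $S\ne\emptyset$, and let $h_k$ be the largest admissible number among $1,1/2,1/4,\dots$. Then, $f_2(x^k)\to0$.

**Proof.** (i) Boundedness of the level sets was noted in Ref. 1; we include the argument. Let $w\ge0$ satisfy $F(w)\ge\mu e$ with $\mu>0$. By monotonicity,

$$\begin{aligned}
\mu\|x\|_1&\le\langle w,F(w)\rangle+\langle x-w,F(x)\rangle\\
&\le\langle w,F(w)\rangle+(\|x\|_1^{1/2}+\|w\|)\,g(x),
\end{aligned}$$

so $R$ exists. By Lemmas 2.1(ii) and 2.3 and induction, $h$ is admissible at every iterate and $R_k\le R$. Now use Theorem 3.1(i) and (2).

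(ii) The stepsizes are admissible by the same induction. Since $t_kg(x^0)\le k/2$, Theorem 3.1(ii) gives $R_k^2\le C\log(k+2)$. Also, $t_k\ge k/(4MR_k)$. Thus $g(x^k)\le8800MR_k^3/k$.

(iii) The stepsizes exist by Lemma 2.1(ii). If $t_k$ were bounded, the iterates would be bounded by Theorem 3.1(ii). Lemma 2.1(ii) would then keep $h_k$ away from zero, a contradiction. So $t_k\to\infty$, and the two parts of Theorem 3.1 give the conclusion. □

**Remark 3.1.** In example (3), the method started at the origin with constant stepsize produces $x^k=(kh,0)$ as long as $kh\le2$. It leaves the local minimizer along a segment on which $f_2=1$. Thus $f_2$ need not decrease strictly at every iteration.

Anchoring with weights of order $1/k$ can limit convergence to a sublinear rate even on strongly monotone problems (Ref. 17). By contrast, (4) converges linearly to a nondegenerate, nonsingular solution, with no change of parameters.

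**Corollary 3.2.** In the setting of Corollary 3.1(i), let $F$ be continuously differentiable. Suppose that $x^*\in S$ satisfies $x^*+F(x^*)>0$, and that $\nabla F(x^*)_{II}$ is nonsingular, where $I:=\{i\mid x_i^*>0\}$. Then, $x^k\to x^*$ and $f_2(x^k)\to0$ Q-linearly.

**Proof.** Let $I'$ be the complement of $I$. The map $\Theta(x):=(F_I(x),x_{I'})$ has a nonsingular Jacobian at $x^*$ and vanishes at all nearby solutions. So $x^*$ is isolated in $S$. Since $S$ is convex by monotonicity, $S=\{x^*\}$. The iterates are bounded and $f_2(x^k)\to0$; hence $x^k\to x^*$ and $y^k\to x^*$.

Consider an iteration with $k$ large, and let $c$ denote various constants independent of $k$. For $i\in I'$, both $p_i$ and $r_i$ are positive and bounded away from zero. Case D gives

$$G_i\ge\frac{hr_i}{1+hr_i}\,x_ip_i^2.$$

Hence $\psi_2(x_i,p_i)\le cG_i$ and $(x_i-y_i)^2\le x_i^2\le cG_i$.

For $i\in I$, the numbers $x_i,y_i,\hat x_i$ are bounded away from zero, so the table gives $(p_i-r_i)^2\le cG_i$. Consequently,

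$$\|x-y\|^2\le c\|\Theta(x)-\Theta(y)\|^2\le cG.$$

For $i\in I$, we also have $|x_i-y_i|=h|z(y_i,p_i)|$, whence $\psi_2(x_i,p_i)\le c(x_i-y_i)^2$. Altogether, $f_2(x)\le cG$, and Lemma 2.3 completes the proof. □

## 4. Lower Bounds

We next show that the jump in the second derivative of $\psi_2$ at $b=0$ is essential to this rate. Fix $\bar x>0$ in $\Re^2$, and consider

$$F_\epsilon(x):=\epsilon J(x-\bar x),\qquad J:=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad0<|\epsilon|\le1. \tag{14}$$

These problems are monotone and strictly feasible, and $\bar x$ is their unique solution.

**Definition 4.1.** A stationary scheme consists of fixed maps $\Phi_1,\dots,\Phi_m$. Given the iterate $x$, it sets $y^0:=x$, computes

$$y^j:=\Phi_j(x,F(y^0),\dots,F(y^{j-1})),\qquad j=1,\dots,m,$$

and takes $y^m$ as the next iterate. The scheme is:

(i) Lipschitz at $\bar x$ if each $\Phi_j$ is Lipschitz near $(\bar x,0,\dots,0)$, and $\Phi_j(x,0,\dots,0)=x$ for $x$ near $\bar x$;

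(ii) smooth at $\bar x$ if, in addition, $\Phi_m$ has a Lipschitz derivative near $(\bar x,0,\dots,0)$, and the matrix $A(x)$ defined by

$$\Phi_m(x,b,\dots,b)=x-A(x)b+O(\|b\|^2)$$

satisfies $\det A(\bar x)>0$.

With constant stepsize, (4) is Lipschitz at every $\bar x>0$. The extragradient method is smooth there, with $A$ a positive multiple of the identity. The same is true of constant steps along $-\partial\psi/\partial b$ for the squared Fischer–Burmeister function $\psi$ used in Ref. 7.

For a smooth scheme, changing the sign of $\epsilon$ reverses the motion to first order. The next lemma shows that the motion cannot be inward in both directions of time.

**Lemma 4.1.** Let $v$ be a Lipschitz vector field near $0\in\Re^2$, with $v(\xi)=B\xi+O(\|\xi\|^2)$ and $\det B>0$. Then, there exist an arbitrarily small open neighborhood $D$ of $0$, a continuous function $H:D\to\Re_+$, a sign $\sigma\in\{-1,1\}$, and numbers $0<\eta_1<\eta_2$ such that:

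(i) $H$ vanishes only at $0$ and is locally Lipschitz on $D\setminus\{0\}$;

(ii) the set $\{H\le\eta_2\}$ is compact;

(iii) $H$ is nondecreasing along trajectories of $\dot\xi=\sigma v(\xi)$ within $\{\eta_1<H<\eta_2\}$.

**Proof.** If $\operatorname{tr}B\ne0$, choose $\sigma$ so that $\sigma\operatorname{tr}B>0$. Both eigenvalues of $\sigma B$ then have positive real parts. By Lyapunov's theorem, some positive definite quadratic form $H$ increases along trajectories near $0$.

Let $\operatorname{tr}B=0$. After a linear change of variables, the equation $\dot\xi=v(\xi)$ reads, in polar coordinates,

$$\dot\varphi=\omega+O(\rho),\qquad\dot\rho=O(\rho^2),\qquad\omega>0.$$

Near $0$, the trajectories thus solve a scalar equation for $\rho$ as a function of $\varphi$. Its right side is $2\pi$-periodic, locally Lipschitz for $\rho>0$, and $O(\rho^2)$. For small $\xi\ne0$ with coordinates $(\rho_0,\varphi_0)$, the solution $\rho_\xi$ through $\xi$ stays in $[\rho_0/2,2\rho_0]$ for a full turn. Define $H(0):=0$ and

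$$H(\xi):=\int_{\varphi_0}^{\varphi_0+2\pi}\rho_\xi(\varphi)\,d\varphi,\qquad\Delta(\xi):=\rho_\xi(\varphi_0+2\pi)-\rho_0.$$

Lipschitz dependence on initial data and the bounds $\pi\rho_0\le H\le4\pi\rho_0$ give (i), and also (ii) for small $\eta_2$. Along a trajectory, $dH/d\varphi=\Delta$.

Since solutions do not cross, $H$ is strictly increasing on rays. Each small level set $\Gamma_\eta:=\{H=\eta\}$ is therefore a closed curve that meets every ray once. If $\Delta$ vanishes at a point of $\Gamma_\eta$, the trajectory through that point is periodic. On it, $\Delta=0$ and $H=\eta$, so it coincides with $\Gamma_\eta$. Hence, on each $\Gamma_\eta$, either $\Delta\equiv0$ or $\Delta$ has one strict sign.

If $\Delta\equiv0$ on all small levels, (iii) holds with either sign. Otherwise, $\Delta$ has a strict sign $\sigma$ on some small level, and by compactness on all nearby levels. This gives (iii). □

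**Theorem 4.1.** Let a stationary scheme be Lipschitz at $\bar x$, and let $U$ be a neighborhood of $\bar x$. Then, there is $c>0$ with the following property. For every $k\ge1$, there exist a problem (14) and a starting point for which $x^0,\dots,x^k\in U$ and

$$\|F_\epsilon(x^k)\|\ge c/k.$$

If the scheme is smooth at $\bar x$, the same holds with $c/\sqrt k$ in place of $c/k$.

**Proof.** Fix a sufficiently small closed ball in $U$, with center $\bar x$ and radius $2\rho$. For $x$ in this ball and small $|\epsilon|$, induction on $j$ shows that each $y^j$ depends continuously on $x$ and satisfies

$$\|y^j-x\|\le C_2|\epsilon|. \tag{15}$$

Take $\epsilon=\gamma/k$, with $\gamma>0$ small and $C_2\gamma\le\rho/2$. Start at distance $\rho$ from $\bar x$. The first $k$ iterations move the point by at most $\rho/2$, so $\|F_\epsilon(x^k)\|\ge\gamma\rho/(2k)$.

Now let the scheme be smooth, and use the variable $\xi:=x-\bar x$. By (15), $F_\epsilon(y^j)=F_\epsilon(x)+O(\epsilon^2)$. The iteration map is therefore

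$$P_\epsilon(\xi)=\xi+\epsilon v(\xi)+O(\epsilon^2),\qquad v(\xi):=-A(\bar x+\xi)J\xi,$$

uniformly near $0$. Moreover, $P_\epsilon(0)=0$. The function $A$ is Lipschitz and $\det(-A(\bar x)J)>0$, so Lemma 4.1 applies, with $\bar x+D$ inside the ball.

Fix $\eta_1<\eta'<\eta''<\eta_2$, and let $\Omega:=\{\eta'\le H\le\eta''\}$. This set is compact and does not contain $0$. Let $\epsilon$ be small and have sign $\sigma$. Then $P_\epsilon$ maps $\{H\le\eta''\}$ into $D$. Since $v$ is Lipschitz, $P_\epsilon$ differs on $\Omega$ by $O(\epsilon^2)$ from the flow of $\sigma v$ over time $|\epsilon|$. That flow does not decrease $H$, and $H$ is Lipschitz near $\Omega$. Hence,

$$H(P_\epsilon(\xi))\ge H(\xi)-C_3\epsilon^2,\qquad\xi\in\Omega. \tag{16}$$

Take $\epsilon=\sigma\gamma/\sqrt k$, with $\gamma>0$ small and $C_3\gamma^2\le\eta''-\eta'$. Let $Z$ be the set of starting points whose iterates $\xi^0,\dots,\xi^k$ all lie in $\{H\le\eta''\}$. This set is compact and contains $0$. Choose $\xi^0$ on its boundary.

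Then $H(\xi^j)=\eta''$ for some $j\le k$, since otherwise continuity would make $\xi^0$ an interior point of $Z$. By (16) and induction, for $j\le l\le k$,

$$\eta''\ge H(\xi^l)\ge\eta''-C_3\epsilon^2(l-j)\ge\eta'.$$

Thus $\xi^k\in\Omega$, and

$$\|F_\epsilon(x^k)\|=|\epsilon|\,\|\xi^k\|\ge\frac{\gamma}{\sqrt k}\min_{\xi\in\Omega}\|\xi\|.$$

This proves the second assertion. □

**Remark 4.1.** Let $U$ be a compact neighborhood of $\bar x$ in the open orthant. On $U$, the quantities $\|F_\epsilon\|$, $\sqrt{f_2}$, and $E$ are equivalent, uniformly in $\epsilon$. Also, $f_2$ for $F_\epsilon$ is $\epsilon^2$ times $f_2$ for $F_{\operatorname{sign}\epsilon}$, so its level set through a given point does not depend on $|\epsilon|$. Hence Corollary 3.1(i) applies with one $R$ and one $h$ to all problems (14) and all $x^0\in U$. On this family, the worst-case error of (4) is exactly of order $1/k$, while that of any scheme smooth at $\bar x$ is at least of order $1/\sqrt k$.

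**Remark 4.2.** The identity $z(a,b)=b+(a-1)b_+$ explains the acceleration. A step along $-z$ is a step along $-F$, combined with a pull of each coordinate toward $1$ with weight $(F_i)_+$. The function $\psi_2$ thus contains an anchoring term that vanishes on its own as interior coordinates converge. The weight is not differentiable at $F_i=0$, and this is why (4) escapes the second bound of Theorem 4.1.

## 5. Concluding Remarks

The two merit functions of Ref. 1 share their regularity condition, but they lead to methods with different worst-case rates. On strictly feasible monotone problems, $f_2$ can be reduced at the rate $O(1/k^2)$ by a stationary, coordinatewise iteration, despite its nonglobal local minimizers. Stationary schemes that are smooth in the sense of Definition 4.1 cannot do better than $1/k$ in the same measure.

We have not determined whether the logarithmic factor in Corollary 3.1(ii) is necessary, or whether the iterates must converge to a single point when $S$ is not a singleton. Theorem 4.1 does not cover methods with memory or with stepsizes depending on $k$.
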